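\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\bdiag}{blockdiag}

\begin{document}

\title{A short proof of the cluster synchronization criterion for dynamically coupled linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Liu, Wong and Cheng for dynamically coupled linear systems whose models vary from cluster to cluster. For stabilizable, non-Hurwitz models with Riccati gains, and a Laplacian whose blocks have zero row sums, the criterion says that cluster synchronization is equivalent to the stability of one reduced matrix. Here a single block triangular system settles agreement inside the clusters and the decay of the controller states together, in both directions. Separation of the clusters then follows from linearity and one test solution. The argument needs no additional hypothesis on the uncoupled trajectories, and it gives separation for almost every initialization of the controllers. Under the same assumptions, the weight bounds for clusters with nonnegative internal weights and directed spanning trees are recovered from one inequality, and their result on acyclic partitions is also reproved. Two examples are worked out by hand.
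\end{abstract}

\section{Introduction}

In a cluster synchronization problem, the agents of a network are divided into groups. Members of a group must approach a common trajectory, and different groups must stay apart. The problem extends consensus \cite{RenBeard}, and it is harder because each group is driven by the others while it tries to agree.

Conditions for cluster synchronization are known for integrators \cite{YuWang,XiaCao}, for identical linear systems \cite{QinYu,YuQinGao}, and for nonidentical nonlinear systems \cite{LuLiuChen}. For linear networks with symmetries, the motion can be split into parts along and across the synchronization subspace \cite{Klickstein}. Separation of the groups needs an argument of its own. Han, Lu and Chen \cite{HanLuChen} proved it generically for discrete-time first-order agents with periodic inputs, by computing the limiting trajectories and discarding finitely many null sets.

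Liu, Wong and Cheng \cite{LWC} treated linear agents with a different model in each cluster. They adapted the dynamic controller that Scardovi and Sepulchre \cite{SS} had designed for complete synchronization of identical agents. Their main theorem \cite[Theorem 1]{LWC} assumes stabilizable, non-Hurwitz models, Riccati gains, and zero row sums in every block of the Laplacian. It states that cluster synchronization occurs exactly when a certain matrix $M$ is Hurwitz. The proof first studies a cascade of error variables to obtain agreement. It then introduces a reference system and a second cascade to show that the controller states vanish. Finally it obtains separation from an additional hypothesis on the uncoupled trajectories. For identical models, separation is proved again from an asymptotic formula involving left null vectors of the Laplacian.

The purpose of this paper is to prove the same theorem with less work. Two observations suffice. First, agreement and the decay of the controller states should be treated as one requirement: together they say that a block triangular system is stable. Second, no limiting trajectory has to be found. The initial values for which two clusters merge form a subspace, and this subspace is proper because one cluster can move while the others rest. The variables used below are not new. The difference between plant and controller states, and the cascade it produces, come from \cite[Theorem 2]{SS}; the intra-cluster differences of this variable and the matrix $M$ come from \cite{LWC}. The contribution is the shorter argument, which also makes the additional hypothesis unnecessary. No result of \cite{LWC} or \cite{SS} is assumed.

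Section \ref{sec:problem} describes the model. Section \ref{sec:main} proves the algebraic criterion and then the graph topological conditions of \cite{LWC}. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

The setting is that of \cite{LWC}. The agents $1,\ldots,L$ are split into nonempty clusters $\cC_1,\ldots,\cC_N$ of consecutive indices, with $|\cC_i|=l_i$. They obey
\begin{equation}\label{eq:plant}
\dot x_l=A_ix_l+B_iu_l,\qquad l\in\cC_i,
\end{equation}
where $x_l\in\RR^n$ and $u_l\in\RR^{m_i}$. The models of different clusters may be different or equal.

\subsection{The interaction graph and its partition}

The directed graph $\cG$ has an edge from $k$ to $l$ when the real weight $a_{lk}$ is nonzero, and $a_{ll}=0$. Weights may be negative. The Laplacian $\cL=[b_{lk}]$ has entries $b_{ll}=\sum_k a_{lk}$ and $b_{lk}=-a_{lk}$ for $k\ne l$. Its block with rows in $\cC_i$ and columns in $\cC_j$ is $L_{ij}$.

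The subgraph induced on $\cC_i$ is $\cG_i$. It has a \emph{directed spanning tree} if some node, called a root, reaches all its nodes along directed paths in $\cG_i$. The partition is \emph{acyclic} if the clusters can be numbered so that $L_{ij}=0$ whenever $j>i$.

\subsection{The cluster synchronization problem}

Agent $l\in\cC_i$ has a controller state $\eta_l\in\RR^n$ and applies
\begin{equation}\label{eq:control}
\begin{aligned}
u_l&=K_i\eta_l,\qquad \dot\eta_l=(A_i+B_iK_i)\eta_l+g_l,\\
g_l&=c\Big[c_i\sum_{k\in\cC_i}a_{lk}(\eta_k-\eta_l+x_l-x_k)+\sum_{k\notin\cC_i}a_{lk}(\eta_k-\eta_l+x_l-x_k)\Big],
\end{aligned}
\end{equation}
with a global weight $c>0$ and local weights $c_i>0$. Symbols without an agent index, such as $x$ and $\eta$, denote stacked vectors. All limits are taken as $t\to\infty$.

\begin{definition}[\cite{LWC}]
The system \eqref{eq:plant}--\eqref{eq:control} achieves \emph{$N$-cluster synchronization} if the following hold.
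\begin{enumerate}
\item[(S1)] For all initial values, $x_l-x_k\to0$ whenever $l$ and $k$ are in the same cluster.
\item[(S2)] For all initial values, $\eta\to0$.
\item[(S3)] For every $x(0)$ there is an $\eta(0)$ such that $\limsup\|x_l-x_k\|>0$ for all $l$ and $k$ in different clusters.
\end{enumerate}
\end{definition}

\begin{assumption}\label{as:stab}
Every pair $(A_i,B_i)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{as:unst}
No $A_i$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{as:rows}
The rows of every block $L_{ij}$ sum to zero.
\end{assumption}

\emph{Notation}: $\otimes$ is the Kronecker product and $\sigma(\cdot)$ is the spectrum. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. We write $l^*$ for the first agent of the cluster containing $l$, and put $\cJ=\{l:l\neq l^*\}$.

\section{Conditions for Cluster Synchronization}\label{sec:main}

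We begin with the algebraic criterion and then turn to conditions on the graph. Let $\cL_c=[w_{lk}]$ be obtained from $\cL$ by multiplying each diagonal block $L_{ii}$ by $c_i$. The reduced matrices of \cite{LWC}, written entry by entry, are
\[
\hat\cL_c=[w_{lk}-w_{l^*k}]_{l,k\in\cJ},\qquad
\hat L_{ij}=[b_{lk}-b_{l^*k}]_{l\in\cC_i\cap\cJ,\;k\in\cC_j\cap\cJ}.
\]
Thus $\hat\cL_c$ has diagonal blocks $c_i\hat L_{ii}$ and off-diagonal blocks $\hat L_{ij}$. Define
\begin{equation}\label{eq:M}
M=\bdiag\{I_{l_1-1}\otimes A_1,\ldots,I_{l_N-1}\otimes A_N\}-c\,\hat\cL_c\otimes I_n.
\end{equation}
A cluster with one agent contributes no rows to these matrices. Conditions involving $\hat L_{ii}$ are imposed only when $l_i\ge2$, and an empty matrix counts as Hurwitz.

\subsection{The algebraic criterion}

Unless stated otherwise, the gains are those of \cite{LWC}. That is, $K_i=-B_i^TP_i$, where $P_i>0$ solves
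\[
P_iA_i+A_i^TP_i-P_iB_iB_i^TP_i=-I.
\]
Such a solution exists under Assumption \ref{as:stab}. The matrix $F_i=A_i+B_iK_i$ is then Hurwitz, because $P_iF_i+F_i^TP_i=-I-P_iB_iB_i^TP_i<0$.

The first sentence of the following theorem is \cite[Theorem 1]{LWC}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:stab}--\ref{as:rows}, the system \eqref{eq:plant}--\eqref{eq:control} achieves $N$-cluster synchronization if and only if $M$ is Hurwitz. In that case the convergence in (S1) and (S2) is exponential, and for every $x(0)$ the separation in (S3) holds for almost every $\eta(0)$.
\end{theorem}

\begin{proof}
\emph{Step 1: (S1) and (S2).} Put $s_l=x_l-\eta_l$ and $\zeta_l=s_l-s_{l^*}$, and let $\zeta=(\zeta_l)_{l\in\cJ}$. As a function of $k$, the vector $(s_k-s_l)-\zeta_k=s_{k^*}-s_l$ is constant on each cluster. Hence Assumption \ref{as:rows} gives
\[
g_l=c\sum_k w_{lk}(s_k-s_l)=c\sum_{k\in\cJ}w_{lk}\zeta_k,
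\]
and the closed loop reads
\begin{equation}\label{eq:loop}
\dot s_l=A_is_l-c\sum_{k\in\cJ}w_{lk}\zeta_k,\qquad
\dot\eta_l=F_i\eta_l+c\sum_{k\in\cJ}w_{lk}\zeta_k,\qquad l\in\cC_i.
\end{equation}
Subtracting the equation for $s_{l^*}$ from that for $s_l$, we get
\begin{equation}\label{eq:tri}
\frac{d}{dt}\begin{bmatrix}\zeta\\ \eta\end{bmatrix}
=\begin{bmatrix}M&0\\ *&F\end{bmatrix}\begin{bmatrix}\zeta\\ \eta\end{bmatrix},
\qquad F=\bdiag\{I_{l_i}\otimes F_i\},
\end{equation}
where $*$ is a constant block and every initial value $(\zeta(0),\eta(0))$ occurs. Since
\[
x_l-x_{l^*}=\zeta_l+\eta_l-\eta_{l^*},
\]
(S1) and (S2) together say exactly that all solutions of \eqref{eq:tri} tend to zero. This happens if and only if $M$ and $F$ are Hurwitz, and the convergence is then exponential. As $F$ is Hurwitz, it only remains to derive separation from (S2).

\emph{Step 2: (S3).} Take $l\in\cC_i$ and $k\in\cC_j$ with $i\ne j$. By \eqref{eq:loop}, $s$ satisfies a linear equation of its own, so
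\[
Z_{lk}=\{s(0)\in\RR^{nL}:\ s_l-s_k\to0\}
\]
is a subspace. By Assumption \ref{as:unst} there is a $v\in\RR^n$ with $e^{A_it}v\not\to0$. The function equal to $e^{A_it}v$ on $\cC_i$ and to $0$ on all other clusters has $\zeta=0$, so it solves the equation for $s$. Its initial value is not in $Z_{lk}$, and therefore $Z_{lk}$ is proper. Since $\eta\to0$, we have $x_l-x_k\to0$ only if $\eta(0)\in x(0)-Z_{lk}$. These finitely many proper affine subspaces have measure zero, and every $\eta(0)$ outside them separates all the clusters.
\end{proof}

The proof never compares two different models, so it applies without change when the models coincide. This gives \cite[Corollary 1]{LWC}.

\begin{corollary}\label{cor:hom}
Let Assumptions \ref{as:stab}--\ref{as:rows} hold, with $A_i=A$ and $B_i=B$ for all $i$. Then $N$-cluster synchronization is achieved if and only if $c\re\nu>\re\lambda$ for all $\nu\in\sigma(\hat\cL_c)$ and $\lambda\in\sigma(A)$.
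\end{corollary}

The proof also shows how much of Assumptions \ref{as:stab} and \ref{as:unst} is needed.

\begin{corollary}\label{cor:exact}
Let only Assumption \ref{as:rows} hold, and let the gains $K_i$ be arbitrary. Then $N$-cluster synchronization is achieved if and only if $M$ is Hurwitz, every $A_i+B_iK_i$ is Hurwitz, and at most one $A_i$ is Hurwitz.
\end{corollary}

Both corollaries are proved in Appendix A.

\begin{remark}\label{rem:compare}
The first cascade in \cite{LWC} pairs $\zeta$ with the differences $x_l-x_{l^*}$. It says nothing about the size of $\eta$, which is why a reference system and a second cascade follow. Pairing $\zeta$ with the whole of $\eta$, as in \eqref{eq:tri}, makes the equation for $x_l-x_{l^*}$, the reference system and the second cascade unnecessary. For separation, \cite{LWC} assumes in addition that $e^{A_it}v-e^{A_jt}v'\not\to0$ for almost all $(v,v')$ when $i\ne j$. Step 2 replaces both this hypothesis and the eigenvector computation for identical models.
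\end{remark}

\subsection{Conditions on the graph}

The link between the graph and the matrix $M$ is the following known fact, obtained in \cite{LWC} by combining a similarity transformation with a result of \cite{RenBeard}. Appendix B proves it directly. It plays no part in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:tree}
Let Assumption \ref{as:rows} hold and let $\cG_i$ have nonnegative weights. Then $-\hat L_{ii}$ is Hurwitz if and only if $\cG_i$ has a directed spanning tree.
\end{lemma}

Suppose that every $\cG_i$ has nonnegative weights and a directed spanning tree. By Lemma \ref{lem:tree} and Lyapunov's theorem, there are matrices $\hat W_i>0$ with
\[
Q_i:=\hat W_i\hat L_{ii}+\hat L_{ii}^T\hat W_i>0.
\]
Fix any such matrices. Let $\hat\cW=\bdiag\{\hat W_i\}$, let $\hat\cL_o$ be $\hat\cL_c$ with its diagonal blocks set to zero, and put
\[
q_i=\lambda_{\min}(Q_i),\qquad
\mu=\lambda_{\min}(\hat\cW\hat\cL_o+\hat\cL_o^T\hat\cW),\qquad
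\rho_i=\lambda_{\max}\big(\hat W_i\otimes(A_i+A_i^T)\big).
\]
The last sentence of the next theorem is \cite[Theorem 2]{LWC}. The Lyapunov function is the one used there, but its derivative is estimated cluster by cluster.

\begin{theorem}\label{thm:graph}
Let Assumptions \ref{as:stab}--\ref{as:rows} hold, and let every $\cG_i$ have nonnegative weights and a directed spanning tree. Then $N$-cluster synchronization is achieved exponentially fast if
\begin{equation}\label{eq:bound}
c\,(c_iq_i+\mu)>\rho_i\quad\text{for all } i.
\end{equation}
In particular, it is achieved exponentially fast if
\begin{equation}\label{eq:old}
c>\max_j\lambda_{\max}(A_j+A_j^T)\quad\text{and}\quad
c_i\ge\frac{\lambda_{\max}(\hat\cW)-\mu}{q_i}\quad\text{for all } i.
\end{equation}
\end{theorem}

\begin{proof}
Let $\zeta^i$ be the part of $\zeta$ belonging to $\cC_i$, and let $V=\zeta^T(\hat\cW\otimes I_n)\zeta$. Along $\dot\zeta=M\zeta$,
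\begin{align*}
\dot V&=\sum_i(\zeta^i)^T\big[\hat W_i\otimes(A_i+A_i^T)-cc_i\,Q_i\otimes I_n\big]\zeta^i
-c\,\zeta^T\big[(\hat\cW\hat\cL_o+\hat\cL_o^T\hat\cW)\otimes I_n\big]\zeta\\
&\le\sum_i\big[\rho_i-c\,(c_iq_i+\mu)\big]\,\|\zeta^i\|^2.
\end{align*}
So \eqref{eq:bound} makes $M$ Hurwitz, and Theorem \ref{thm:main} applies.

Now assume \eqref{eq:old}. The number $\rho_i$ is the product of an eigenvalue of $\hat W_i$, which lies in $(0,\lambda_{\max}(\hat\cW)]$, and an eigenvalue of $A_i+A_i^T$, which is less than $c$. Hence $\rho_i<c\,\lambda_{\max}(\hat\cW)\le c\,(c_iq_i+\mu)$, which is \eqref{eq:bound}.
\end{proof}

\begin{remark}
The numbers $q_i$, $\mu$ and $\rho_i$ do not depend on $c$, $c_i$ or $K_i$. Thus, in the setting of Theorem \ref{thm:graph}, any $c>0$ is admissible once the local weights are large enough.
\end{remark}

For acyclic partitions the spanning trees are also necessary, as shown in \cite[Corollary 2]{LWC}.

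\begin{corollary}\label{cor:acyclic}
Let Assumptions \ref{as:stab}--\ref{as:rows} hold, let the partition be acyclic, and let every $\cG_i$ have nonnegative weights. Put $\alpha_i=\max\re\sigma(A_i)$ and $\beta_i=\min\re\sigma(\hat L_{ii})$. Then $N$-cluster synchronization is achieved if and only if, for every $i$, the subgraph $\cG_i$ has a directed spanning tree and $cc_i>\alpha_i/\beta_i$.
\end{corollary}

\begin{proof}
The matrix $M$ is block triangular, with diagonal blocks $I\otimes A_i-cc_i\hat L_{ii}\otimes I_n$. The eigenvalues of such a block are $\lambda-cc_i\nu$ with $\lambda\in\sigma(A_i)$ and $\nu\in\sigma(\hat L_{ii})$. So $M$ is Hurwitz if and only if $cc_i\beta_i>\alpha_i$ for all $i$. Since $\alpha_i\ge0$, this inequality is equivalent to $\beta_i>0$ together with $cc_i>\alpha_i/\beta_i$. Lemma \ref{lem:tree} and Theorem \ref{thm:main} finish the proof.
\end{proof}

\section{Applications and Examples}\label{sec:examples}

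Both examples use the four-agent graph of \cite{LWC}, with $\cC_1=\{1,2\}$, $\cC_2=\{3,4\}$ and
\[
\cL_c=\begin{bmatrix}0&0&5&-5\\-c_1&c_1&1&-1\\-1&1&0&0\\0&0&-c_2&c_2\end{bmatrix},
\qquad
\hat\cL_c=\begin{bmatrix}c_1&4\\-1&c_2\end{bmatrix}.
\]
With $\hat W_1=\hat W_2=1$ we have $q_1=q_2=2$ and $\mu=-3$, so \eqref{eq:bound} becomes $c(2c_i-3)>\rho_i$.

\subsection{Example 1: Two types of ships}

The steering model considered in \cite{LWC} is
\[
A_i=\begin{bmatrix}0&1\\0&-1/\tau_i\end{bmatrix},\qquad
B_i=\begin{bmatrix}0\\ \kappa_i/\tau_i\end{bmatrix},\qquad \tau_i,\kappa_i>0.
\]
Here $\rho_i=\sqrt{1+\tau_i^{-2}}-\tau_i^{-1}<1$. For the values $\tau_1=42.21$ and $\tau_2=107.3$ used there, \eqref{eq:old} requires $c>0.99$, whereas \eqref{eq:bound} also accepts $c=0.1$ and $c_1=c_2=7$.

Neither bound is necessary. If the headings are listed before the yaw rates, $M$ becomes block triangular with diagonal blocks $-c\hat\cL_c$ and $-c\hat\cL_c-\mathrm{diag}\{1/\tau_1,1/\tau_2\}$. Both have negative trace and positive determinant. By Theorem \ref{thm:main}, all positive weights give cluster synchronization.

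\subsection{Example 2: Damped and undamped oscillators}

Take $c=1$, $c_1=c_2=2$, any stabilizing gains, and
\[
A_i=\begin{bmatrix}0&1\\-1&-d_i\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad d_i\ge0.
\]
Then $\rho_i=0$, so \eqref{eq:bound} holds. The estimate of $\dot V$ above does not use Assumption \ref{as:unst}, and it shows that $M$ is Hurwitz. The matrix $A_i$ is Hurwitz exactly when $d_i>0$. By Corollary \ref{cor:exact}, cluster synchronization is achieved if and only if at least one of the two clusters is undamped.

\section{Conclusions}\label{sec:conclusion}

When the blocks of the Laplacian have zero row sums, the criterion of \cite{LWC} follows from the stability of one triangular system and the fact that finitely many proper subspaces cannot fill a real vector space. The same two steps identify exactly what is required of the gains and of the agent models. Both steps use the zero row sums, and the argument does not cover networks in which they fail.

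\section*{Appendix}

\subsection*{A. Proofs of Corollaries \ref{cor:hom} and \ref{cor:exact}}

\begin{proof}[Proof of Corollary \ref{cor:hom}]
Here $M=I\otimes A-c\hat\cL_c\otimes I_n$, whose eigenvalues are $\lambda-c\nu$ with $\lambda\in\sigma(A)$ and $\nu\in\sigma(\hat\cL_c)$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Using only Assumption \ref{as:rows}, Step 1 shows that (S1) and (S2) hold together if and only if $M$ and $F$ are Hurwitz. Suppose that they are. If at most one $A_i$ is Hurwitz, then every pair of clusters contains one whose matrix is not, and Step 2 gives (S3). If $A_i$ and $A_j$ are both Hurwitz with $i\neq j$, then the inputs in \eqref{eq:plant} decay exponentially and $x_l\to0$ throughout $\cC_i\cup\cC_j$. So (S3) fails.
\end{proof}

\subsection*{B. Proof of Lemma \ref{lem:tree}}

The sufficiency part is a version of the classical diameter argument for stochastic matrices \cite{Hajnal}.

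\begin{proof}
Assume $l_i\ge2$, and let all indices range over $\cC_i$. For a real or complex vector $y$, put $Dy=(y_l-y_{l^*})_{l\ne l^*}$. The map $D$ is onto, and its kernel consists of the constant vectors. By Assumption \ref{as:rows},
\[
(L_{ii}y)_l=\sum_k a_{lk}(y_l-y_k),\qquad DL_{ii}=\hat L_{ii}D.
\]
Call a nonempty set of nodes \emph{closed} if no edge of $\cG_i$ enters it from outside. A root belongs to every closed set.

Suppose that $\cG_i$ has a root and that $\hat L_{ii}$ has an eigenvalue $\lambda$ with $\re\lambda\le0$. Write an eigenvector as $Dy$. Then $y$ is not constant, while $L_{ii}y-\lambda y$ is. Multiply $y$ by a complex number so that a difference $y_l-y_k$ of largest modulus equals $1$. Then $f=\re y$ satisfies $\max f-\min f=1$. For any maximizer $p$ and any minimizer $q$ of $f$, the number $y_p-y_q$ has real part $1$ and modulus at most $1$, so it equals $1$. Hence $(L_{ii}y)_p-(L_{ii}y)_q=\lambda$, and taking real parts gives
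\[
\sum_k a_{pk}(f_p-f_k)+\sum_k a_{qk}(f_k-f_q)=\re\lambda\le0.
\]
Every term on the left is nonnegative, so all of them vanish. The maximizers and the minimizers of $f$ therefore form disjoint closed sets. Both contain the root, a contradiction.

Conversely, suppose that $\cG_i$ has no root. Let $p$ reach as many nodes as possible, with each node reaching itself, and let $q$ be a node that $p$ does not reach. A node reaching both $p$ and $q$ would reach more nodes than $p$. So the set $U_p$ of nodes reaching $p$ and the set $U_q$ of nodes reaching $q$ are disjoint, and both are closed. A solution of $\dot y=-L_{ii}y$ that starts at $1$ on $U_p$ and at $0$ on $U_q$ keeps these values. Thus $Dy(t)=e^{-\hat L_{ii}t}Dy(0)$ does not tend to zero, and $-\hat L_{ii}$ is not Hurwitz.
\end{proof}

\end{document}
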